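# A Short Proof of the Duality Characterizations of Farkas-Minkowski Convex Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a solvable system of arbitrarily many lower semicontinuous proper convex inequalities on a closed convex subset of a locally convex Hausdorff space, each constraint function being continuous at some solution. Goberna, Jeyakumar and López proved that such a system is Farkas-Minkowski if and only if strong Lagrange duality holds for all continuous linear objectives or, equivalently, for all lower semicontinuous proper convex objectives that are finite at some solution and satisfy a closedness condition. We give a short proof under the same hypotheses. It treats the characteristic cone as a set of affine functions and rests on two separation arguments, both written out in full. The second argument also yields their characterization of the locally Farkas-Minkowski systems.

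## 1 Introduction

Let $X$ be a real locally convex Hausdorff space, $C\subset X$ a closed convex set, and $f_t:X\to\mathbb R\cup\{+\infty\}$, $t\in T$, an arbitrary family of lower semicontinuous (lsc) proper convex functions. We study the system

$$\sigma:=\{f_t(x)\le 0,\ t\in T;\ x\in C\}\tag{1.1}$$

under the standing hypothesis of [9]:

$$(H):\quad\text{the solution set } A \text{ of } \sigma \text{ is nonempty, and every } f_t \text{ is continuous at some point of } A.$$

The point of continuity may depend on $t$. We say that *strong duality* holds for an objective function $f$ when

$$\inf_{x\in A}f(x)=\max_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in C}\Big\{f(x)+\sum_{t\in T}\lambda_tf_t(x)\Big\}.\tag{1.2}$$

Here $\mathbb R_+^{(T)}$ is the set of nonnegative families $(\lambda_t)_{t\in T}$ with finite support, and terms with $\lambda_t=0$ are omitted from all sums.

The Farkas-Minkowski constraint qualification, studied in this setting in [4], asks that the *characteristic cone*

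$$K:=\operatorname{cone}\Big(\bigcup_{t\in T}\operatorname{epi}f_t^*\Big)+\operatorname{epi}\delta_C^*$$

be weak\*-closed. The main theorem of Goberna, Jeyakumar and López [9, Theorem 4.1], restated below as Theorem 4.1, shows that under (H) this is equivalent to (1.2) for either of two classes of objectives. Their proof combines a solvability lemma for cone-convex systems [10], an argument of Boţ and Wanka [2], a Fenchel duality theorem of Burachik and Jeyakumar [3], and the calculus of conjugate functions. Boţ, Grad and Wanka [1] and Fang, Li and Ng [8] later gave more general characterizations of strong duality, also in terms of conjugates.

The most economical earlier arguments known to us are in [5] and [6]. In [5, Lemma 5.2 and Theorem 5.1], stable strong duality is characterized by biconjugating an auxiliary value function. To reach Theorem 4.1 from there, one must still identify a union of epigraphs with $K$ by the exact sum rule for conjugates, and then pass from linear to convex objectives. In [6, Lemmas 4.1–4.3 and Theorem 4.2], multipliers come from the closures of $K$ and $\operatorname{epi}f^*+K$, which are computed by three applications of the formulas for the conjugate of a supremum and of a sum. This gives one direction, and the converse again calls for the exact sum rule.

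Our objective is a proof without this calculus. We regard $K$ and $\operatorname{epi}f^*+K$ as sets of affine functions on $X$ and compute their pointwise suprema, which can be read off at once: they are $\delta_A$ and $f+\delta_A$. One lemma says that such a set, if closed, contains every continuous affine function below its supremum. It replaces both the asymptotic Farkas lemma and the Fenchel duality theorem. For the converse, the constraints in a Lagrangian inequality are replaced by affine minorants, one at a time. Thus no closure or conjugate has to be computed, and no value function, infimal convolution or second dual problem is introduced.

The contribution is this shorter derivation. The theorems belong to [9], and our two lemmas are classical. Lemma 3.1 is a geometric form of the Fenchel-Moreau theorem on $X^*$, and Lemma 3.2 is the sandwich theorem underlying the Moreau-Rockafellar formula (see [7, 12]). The closest precedents for our use of Lemma 3.1 are the computation of a supremum in [5, Lemma 5.2] and the separation of a point from $\operatorname{epi}f^*+K$ in the proof of [6, Theorem 4.3].

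Section 2 fixes the notation and lists the textbook facts that we assume. Section 3 proves the two lemmas and Section 4 the main theorem. Section 5 obtains the local theorem [9, Theorem 5.1] by the same method.

## 2 Preliminaries

We write $\delta_D$ for the indicator function of $D\subset X$, $\operatorname{cone}$ for the generated convex cone (origin included), and $h^*(v):=\sup_x\{v(x)-h(x)\}$ for the conjugate of $h$ at $v\in X^*$.

Identify $(v,r)\in X^*\times\mathbb R$ with the function $v-r$. Then $X^*\times\mathbb R$ becomes the space $\operatorname{Aff}X$ of continuous affine functions on $X$, and the weak\* topology becomes that of pointwise convergence. Its continuous linear functionals are therefore the finite linear combinations of evaluations. Since $h^*(v)\le r$ means $v-r\le h$, the set $\operatorname{epi}h^*$ becomes

$$E(h):=\{a\in\operatorname{Aff}X\mid a\le h\},$$

which is closed and convex. Accordingly, $K$ is the convex cone of all functions

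$$k=c+\sum_{t\in T}\lambda_ta_t,\qquad c\in E(\delta_C),\quad\lambda\in\mathbb R_+^{(T)},\quad a_t\in E(f_t).\tag{2.1}$$

It contains the nonpositive constants, so $K-\mathbb R_+\subset K$. Put $L_\lambda:=\delta_C+\sum_{t\in T}\lambda_tf_t$. For $k$ and $\lambda$ as in (2.1),

$$k\le L_\lambda\le\delta_A.\tag{2.2}$$

The second inequality holds for every $\lambda$ and gives weak duality. Hence, for $f:X\to\mathbb R\cup\{+\infty\}$,

$$\text{strong duality holds for } f\iff f+L_\lambda\ge\inf_Af\ \text{ on } X\text{ for some }\lambda\in\mathbb R_+^{(T)}.\tag{2.3}$$

This is automatic when $\inf_Af=-\infty$.

We assume only the following forms of the Hahn-Banach theorem; see [12, Section 1.1] and [7, Chapter I, Proposition 3.1].

**(S1)** If $M$ is a nonempty closed convex subset of a locally convex space and $a\notin M$, then $\sup_M\ell<\ell(a)$ for some continuous linear functional $\ell$.

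**(S2)** If $G$ and $G'$ are disjoint nonempty convex subsets of a topological vector space and $\operatorname{int}G\neq\emptyset$, there are a continuous linear functional $\ell$ and $\gamma\in\mathbb R$ with $\ell\le\gamma$ on $G'$, $\ell\ge\gamma$ on $G$, and $\ell>\gamma$ on $\operatorname{int}G$.

**(S3)** An lsc proper convex function $h$ on $X$ is the pointwise supremum of $E(h)$.

## 3 Separation by affine functions revisited

For $M\subset\operatorname{Aff}X$, we denote by $\sup M$ the function $x\mapsto\sup_{m\in M}m(x)$.

**Lemma 3.1** *Let $M\subset\operatorname{Aff}X$ be nonempty, closed and convex, with $M-\mathbb R_+\subset M$. If $h:=\sup M$ is finite at some point $z$, then $M=E(h)$.*

**Proof.** Clearly $M\subset E(h)$. Let $a\in\operatorname{Aff}X\setminus M$. By (S1), some finite sum $\ell(m)=\sum_i\mu_im(x_i)$ satisfies $\sup_M\ell<\ell(a)$. The total weight $\mu:=\sum_i\mu_i$ is nonnegative, because for $m\in M$ the value $\ell(m-r)=\ell(m)-r\mu$ stays bounded above as $r\to+\infty$.

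Since $h(z)$ is finite, the strict inequality survives when a term $\varepsilon\,m(z)$ with small $\varepsilon>0$ is added to $\ell(m)$. So we may assume $\mu>0$ and, after scaling, $\mu=1$. On affine functions, $\ell$ is then evaluation at $y:=\sum_i\mu_ix_i$. Thus $h(y)<a(y)$, and $a\notin E(h)$. $\square$

**Lemma 3.2** *Let $g,h:X\to\mathbb R\cup\{+\infty\}$ be convex, with $g+h\ge0$. If both are finite at a point $z$ where $g$ is continuous, then $b+h\ge0$ for some $b\in E(g)$.*

**Proof.** The convex sets $G:=\{(x,r)\mid r>g(x)\}$ and $G':=\{(x,r)\mid r\le-h(x)\}$ are disjoint. Moreover, $(z,g(z)+1)\in\operatorname{int}G$ and $(z,-h(z))\in G'$. Take $\ell(x,r)=u(x)+sr$ and $\gamma$ as in (S2). Comparing $\ell$ at these two points gives $s\,(g(z)+h(z)+1)>0$, so $s>0$. The separation inequalities now say that $b:=(\gamma-u)/s$ satisfies $-h\le b\le g$. $\square$

## 4 The Farkas-Minkowski systems

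**Definition 4.1** *The system $\sigma$ is Farkas-Minkowski (FM) when $K$ is weak\*-closed.*

The continuity in (H) enters only through the next lemma. Its content appears in the proof of [9, Lemma 4.1], where it is derived from the sum rule for conjugates.

**Lemma 4.1** *Assume (H). If $a\in\operatorname{Aff}X$ and $a\le L_\lambda$ for some $\lambda\in\mathbb R_+^{(T)}$, then $a\in K$.*

**Proof.** We have $\delta_C-a+\sum_t\lambda_tf_t\ge0$, and every term is convex and finite on $A$. Fix $t$ with $\lambda_t>0$, and apply Lemma 3.2 to $g=\lambda_tf_t$ and the sum $h$ of the other terms, at a point of $A$ where $f_t$ is continuous. It shows that the inequality persists when $f_t$ is replaced by a suitable $a_t\in E(f_t)$. All terms are still convex and finite on $A$, so we can go on to the next index. After finitely many steps, $a-\sum_t\lambda_ta_t\le\delta_C$, so $a$ has the form (2.1). $\square$

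**Theorem 4.1** ([9, Theorem 4.1]) *For a system (1.1) satisfying (H), the following are equivalent:*

(i) *$\sigma$ is FM.*

(ii) *Strong duality holds for every lsc proper convex $f:X\to\mathbb R\cup\{+\infty\}$ such that $A\cap\operatorname{dom}f\ne\emptyset$ and $\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ is weak\*-closed.*

(iii) *Strong duality holds for every $v\in X^*$.*

**Proof.** [(i) ⇒ (ii)] On $A$ we have $\sup K=0$, by (2.2) and $0\in K$. At a point outside $A$, either $\delta_C$ or some $f_t$ is positive. By (S3), so is some member of the cone $K$, and hence $\sup K=+\infty$ there. Thus $\sup K=\delta_A$, and Lemma 3.1 gives

$$K=E(\delta_A).\tag{4.1}$$

Let $f$ be as in (ii). We may assume that $\alpha:=\inf_Af$ is finite. The convex set $M:=E(f)+K$ is closed, by (4.1) and the hypothesis on $f$, and $M-\mathbb R_+\subset M$. By (S3), its supremum is $f+\delta_A$, which is finite somewhere and at least $\alpha$ everywhere. Lemma 3.1 puts the constant function $\alpha$ in $M$. So $\alpha=b+k$ with $b\le f$ and $k\in K$. By (2.2), $\alpha\le f+L_\lambda$ for some $\lambda$, which is (2.3).

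[(ii) ⇒ (iii)] Since $E(v)=v-\mathbb R_+$, the set $E(v)+E(\delta_A)=v+E(\delta_A)$ is closed. Hence (ii) applies to $v$.

[(iii) ⇒ (i)] Let $a=r-v\in E(\delta_A)$, with $r\in\mathbb R$ and $v\in X^*$. Then $r\le\inf_Av$, so (iii) and (2.3) give $a\le L_\lambda$ for some $\lambda$. By Lemma 4.1, $a\in K$. In view of (2.2), $K$ equals the closed set $E(\delta_A)$. $\square$

The solvability form of the theorem [9, Corollary 4.1] follows directly.

**Corollary 4.1** *Assume (H). Let $\mathcal F$ be either $\operatorname{Aff}X$ or the class of functions in Theorem 4.1(ii). Then $\sigma$ is FM if and only if, for each $f\in\mathcal F$, exactly one of the following holds:*

(a) *$f(x)<0$ for some solution $x$ of $\sigma$.*

(b) *$f+\sum_t\lambda_tf_t\ge0$ on $C$ for some $\lambda\in\mathbb R_+^{(T)}$.*

**Proof.** By (2.2), (a) and (b) exclude each other. By (2.3), strong duality for $f$ means that $f-\gamma$ satisfies (b) for every real $\gamma\le\inf_Af$, that is, whenever $f-\gamma$ fails (a). Both classes are stable under adding constants, so Theorem 4.1 applies. $\square$

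**Remark 4.1** Let $C=X$ and $f_t=\beta_t-u_t$, with $u_t\in X^*$ and $\beta_t\in\mathbb R$. Then (2.1) reads $K=-\operatorname{cone}\{(u_t,\beta_t),\,t\in T;\ (0,-1)\}$. Also, $\inf_X(v+L_\lambda)$ equals $\sum_t\lambda_t\beta_t$ if $\sum_t\lambda_tu_t=v$, and $-\infty$ otherwise. For solvable linear systems, Theorem 4.1 thus gives the characterization by Haar duality in [9, Theorem 4.2], with the convention $\max\emptyset=-\infty$.

The implications (i) ⇒ (ii) ⇒ (iii) did not use the continuity in (H). The familiar example of two tangent discs shows that it cannot be dropped from (iii) ⇒ (i).

**Example 4.1** In $\mathbb R^2$, let $C$ and $D$ be the closed unit discs centred at $(1,0)$ and $(-1,0)$, and take the single constraint $f_1=\delta_D$. Then $A=\{0\}$ and $L_1=\delta_A$, so (iii) holds. The coordinate $x_2$ belongs to $E(\delta_A)$. If it belonged to $K=E(\delta_C)+E(\delta_D)$, both summands would vanish at the origin and would therefore be multiples of $x_1$, which is impossible. So (4.1) fails, and $K$ is not closed.

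## 5 The locally Farkas-Minkowski systems

As usual, $\partial f_t(x)$ is the convex subdifferential and $N_D(x):=\partial\delta_D(x)$ is the normal cone. For $x\in A$, put $T(x):=\{t\in T\mid f_t(x)=0\}$ and

$$B(x):=N_C(x)+\operatorname{cone}\Big(\bigcup_{t\in T(x)}\partial f_t(x)\Big).$$

**Definition 5.1** *The system $\sigma$ is locally Farkas-Minkowski (LFM) when $N_A(x)=B(x)$ for every $x\in A$.*

The next lemma restates this condition in terms of $K$ by the usual complementary slackness argument; compare [4, 11].

**Lemma 5.1** *The system $\sigma$ is LFM if and only if $K$ contains every $a\in E(\delta_A)$ that vanishes at some point of $A$.*

**Proof.** Fix $x\in A$ and $u\in X^*$, and put $a:=u-u(x)$. Every member of $\operatorname{Aff}X$ vanishing at $x$ has this form. For $h$ with $h(x)=0$, the relation $u\in\partial h(x)$ means $a\in E(h)$. In particular, $u\in N_A(x)$ if and only if $a\in E(\delta_A)$. Since $K\subset E(\delta_A)$, it suffices to show that $u\in B(x)$ if and only if $a\in K$.

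The direct implication follows by applying the same observation to $\delta_C$ and to $f_t$, $t\in T(x)$. Conversely, write $a$ as in (2.1) and evaluate at $x$. We have $a(x)=0$, $c(x)\le0$ and $a_t(x)\le f_t(x)\le0$. Hence $c(x)=0$, and $a_t(x)=f_t(x)=0$ whenever $\lambda_t>0$. Taking linear parts in (2.1) gives $u\in B(x)$. $\square$

**Theorem 5.1** ([9, Theorem 5.1]) *For a system (1.1) satisfying (H), the following are equivalent:*

(i) *$\sigma$ is LFM.*

(ii) *Strong duality holds for every lsc proper convex $f:X\to\mathbb R\cup\{+\infty\}$ that is continuous at some point of $A\cap\operatorname{dom}f$ and attains its infimum over $A$.*

(iii) *Strong duality holds for every $v\in X^*$ that attains its infimum over $A$.*

**Proof.** [(i) ⇒ (ii)] Let $\alpha=f(\bar x)=\min_Af$, with $\bar x\in A$. Lemma 3.2, applied to $f$ and $\delta_A-\alpha$, gives $b\in E(f)$ with $b\ge\alpha$ on $A$. Then $\alpha-b$ lies in $E(\delta_A)$ and vanishes at $\bar x$, so it belongs to $K$ by Lemma 5.1. By (2.2), $\alpha\le b+L_\lambda\le f+L_\lambda$ for some $\lambda$, which is (2.3).

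[(ii) ⇒ (iii)] This is a special case.

[(iii) ⇒ (i)] If $a=r-v\in E(\delta_A)$ vanishes at a point of $A$, then $r=\min_Av$. By (iii) and (2.3), $a\le L_\lambda$ for some $\lambda$. Lemma 4.1 gives $a\in K$, and Lemma 5.1 gives (i). $\square$

Neither (S3) nor Lemma 3.1 is involved in this proof. Theorem 5.1 therefore remains true under (H) when $C$ is not closed and the functions $f$ and $f_t$ are not lsc. Finally, (4.1) and Lemma 5.1 recover the known fact that a solvable FM system is LFM.
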